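# When power-divergence robust optimization is exactly the same as mean–variance optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a robust objective with a power (Cressie–Read) divergence penalty of order $k$ equals its mean–variance approximation. For a non-constant reward with finite variance, equality holds at every level of ambiguity if and only if $1\le k<2$ and the reward is Student $t$ with $2/(k-1)$ degrees of freedom (normal if $k=1$). Robust portfolio choice under the corresponding multivariate law is therefore exactly the Markowitz problem. We also classify the bounded rewards for which equality holds at all small levels of ambiguity. For example, Burg entropy requires the semicircle law and $\chi^2$-divergence requires the uniform law.

*Keywords:* Robust optimization; Mean–variance optimization; $\phi$-divergence; Student $t$ distribution; Kurtosis

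## 1. Introduction

Distributionally robust optimization evaluates a decision under the worst alternative to a nominal model, with alternatives penalized by a $\phi$-divergence. Gotoh, Kim and Lim [9] show that the resulting objective is a mean–variance objective up to an error that is negligible when ambiguity is small. Their expansion of this error contains the skewness of the reward and a generalized kurtosis, in which the usual constant 3 is replaced by a number that depends on $\phi$.

Ordinary excess kurtosis is measured from the normal law. We ask which law the generalized kurtosis is measured from, and whether the entire error vanishes there. We (i) answer this question for the power divergences, (ii) measure the error at other distributions, and (iii) derive the consequences for linear rewards.

Specifically, each power divergence of order $1<k<2$ is paired with the Student $t$ law with $2/(k-1)$ degrees of freedom. For this law, and for no other non-degenerate law with finite variance, the robust and mean–variance objectives agree at all levels of ambiguity. For any other such law, the largest discrepancy between the two objectives is an explicit distance to the Student law. Orders $k<1$ and $k\ge3$ are paired with symmetric beta laws (a two-point law if $k=3$), for which equality holds on an explicit interval. When the paired law has a fourth moment, its kurtosis is the constant found in [9].

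Two cases of equality are well known. One is relative entropy with a normal reward; see, e.g., [8]. The other is modified $\chi^2$-divergence when non-negativity of the worst-case probabilities does not bind [3,6,14]. For other divergences, the results in [5,9,13] and the survey [12] are expansions for small ambiguity. The need to adapt the divergence to the tails of the nominal model is discussed in [8,11]. To our knowledge, the Student identity and the classifications below are new.

Some ingredients come from elsewhere. The dual problem is standard [1,7], and our use of conjugacy to compare distributions follows the treatment of second-order dominance in [15]. The beta case rests on the Gegenbauer generating function, whose connection with generalized Stieltjes transforms is studied in [4]. For Burg entropy, exactness at the semicircle law can also be read from the $R$-transform formula of Guionnet and Maïda [10].

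## 2. Robust optimization

Let $Z=f(x,Y)$ be the reward of a decision $x$ under a nominal distribution $\mathbb P$, which may be an empirical distribution or a fitted model. We assume that $Z$ has mean $\mu$ and variance $0<\sigma^2<\infty$.

Let $\phi$ be closed and convex, with $\phi\ge\phi(1)=0$ and $\phi=+\infty$ on $(-\infty,0)$. We assume that $\phi$ is analytic near $1$ and scale it so that $\phi''(1)=1$. For $\delta>0$, the robust and mean–variance objectives are

$$
g_\delta(Z):=\inf_q\Big\{\mathbb E[qZ]+\frac1\delta\mathbb E[\phi(q)]\Big\},\qquad M_\delta(Z):=\mu-\frac\delta2\sigma^2 .
$$

The infimum is over likelihood ratios $q\ge0$ with $\mathbb E q=1$ and $\mathbb E[q|Z|]<\infty$. With $X=(\mu-Z)/\sigma$ and $t=\delta\sigma$,

$$
g_\delta(Z)=\mu-\frac{K(t)}{\delta},\qquad K(t):=\sup_q\mathbb E[tqX-\phi(q)]\ge0 .
$$

The two objectives therefore agree precisely when $K(t)=t^2/2$.

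Let $\phi^*$ be the conjugate of $\phi$ and let $\psi=(\phi^*)'$. The Fenchel–Young inequality gives, for every $c$,

$$
K(t)\le c+\mathbb E[\phi^*(tX-c)].\tag{1}
$$

Equality holds, and $q=\psi(tX-c)$ is a worst case, if $\mathbb E[q|X|]<\infty$ and

$$
\mathbb E[\psi(tX-c)]=1.\tag{2}
$$

If $X$ is bounded, the implicit function theorem gives an analytic solution $c(t)=O(t^2)$ of (2) near $t=0$. In that case $K$ is analytic near $0$ and $K(t)=O(t^2)$.

The power divergence of order $k$ is generated by

$$
\phi_k(z)=\frac{z^k-kz+k-1}{k(k-1)},
$$

with limits taken at $k=0,1$. Up to scale, $k=2,1,\frac12,0,-1$ give modified $\chi^2$-divergence, relative entropy, Hellinger distance, Burg entropy and $\chi^2$-divergence. Here

$$
\psi(\zeta)=\big(1+(k-1)\zeta\big)_+^{1/(k-1)},\qquad k\phi^*(\zeta)=\big(1+(k-1)\zeta\big)\psi(\zeta)-1,\tag{3}
$$

where $\psi(\zeta)=e^\zeta$ if $k=1$, and $\zeta<1/(1-k)$ is required if $k<1$.

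Suppose that a continuously differentiable $c(t)$ solves (2) on an interval. Differentiating the right side of (1), and then using (3), gives

$$
K'(t)=\mathbb E[qX],\qquad c(t)=kK(t)-(k-1)tK'(t).\tag{4}
$$

We use (4) in two situations, and dominated convergence justifies the differentiation in both. In the first, $X$ is bounded and $q$ is locally uniformly bounded. In the second, $k>1$ and $\mathbb E[X_+^{k/(k-1)}]<\infty$.

## 3. Robust optimization = mean–variance optimization

**Definition 1.** The reward $Z$ is *exact* if $g_\delta(Z)=M_\delta(Z)$ for all $\delta>0$. It is *locally exact* if this holds for all sufficiently small $\delta>0$.

For $k>1$, put $a=1/(k-1)$ and define the lower partial moment

$$
L_Z(\eta):=\frac1{a+1}\mathbb E\big[(\eta-Z)_+^{a+1}\big].
$$

This function is finite everywhere or infinite everywhere. The following facts are proved in the Appendix.

**Proposition 3.1.** *Let $\phi=\phi_k$ with $k>1$. Then*

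$$
g_\delta(Z)=\sup_\eta\Big\{\eta-\Big(\frac\delta a\Big)^aL_Z(\eta)\Big\}-\frac{a^2}{(a+1)\delta}.\tag{5}
$$

*For two rewards, $g_\delta(Z)\ge g_\delta(Z')$ for all $\delta>0$ if and only if $L_Z\le L_{Z'}$. If $L_Z$ is finite, then it determines the law of $Z$, and $K(t)=o(t^{a+1})$ as $t\to\infty$.*

Our main result follows. Named families of distributions include all changes of location and scale.

**Theorem 3.2.** *Let $\phi=\phi_k$ with $k\in\mathbb R$, and let $Z$ have finite positive variance.*

1. *$Z$ is exact if and only if either $k=1$ and $Z$ is normal, or $1<k<2$ and $Z$ is Student $t$ with $2/(k-1)$ degrees of freedom.*
2. *Let $1<k<2$, let $Z_*$ be the Student reward in part 1 with the mean and variance of $Z$, and let $\varepsilon\ge0$. Then $\sup_{\delta>0}|g_\delta(Z)-M_\delta(Z)|\le\varepsilon$ if and only if*
$$
L_{Z_*}(\eta-\varepsilon)\le L_Z(\eta)\le L_{Z_*}(\eta+\varepsilon)\quad\text{for all }\eta .
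$$

**Proof.** *The Student law is exact.* Let $1<k<2$, so that $a>1$. A standardized Student variable with $2a$ degrees of freedom can be written as

$$
X=N\sqrt{(a-1)/T},
$$

where $N$ is standard normal and $T$ is independent with density $\tau^{a-1}e^{-\tau}/\Gamma(a)$. Since $a+1<2a$, we have $\mathbb E|X|^{a+1}<\infty$. We claim that

$$
c(t)=\frac{2-k}{2}\,t^2\tag{6}
$$

solves (2) for every $t>0$.

Put $r=\frac ta\sqrt{(a-1)/2}$, so that $c(t)/a=r^2$. Then

$$
q=\psi(tX-c(t))=(V/T)_+^a,\qquad V:=(1-r^2)T+r\sqrt{2T}\,N .
$$

Given $T=\tau$, the variable $V$ has the normal density $p_\tau$ with mean $(1-r^2)\tau$ and variance $2r^2\tau$. By Tonelli's theorem,

$$
\mathbb E q=\frac1{\Gamma(a)}\int_0^\infty y^a\Big(\int_0^\infty\frac{e^{-\tau}}{\tau}\,p_\tau(y)\,d\tau\Big)dy .\tag{7}
$$

Recall that $\int_0^\infty\tau^{-3/2}e^{-A/\tau-B\tau}d\tau=\sqrt{\pi/A}\,e^{-2\sqrt{AB}}$ for $A,B>0$. The inner integral in (7) is therefore

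$$
\frac{e^{y(1-r^2)/(2r^2)}}{2r\sqrt\pi}\int_0^\infty\tau^{-3/2}\exp\Big(-\frac{y^2}{4r^2\tau}-\frac{(1+r^2)^2\tau}{4r^2}\Big)d\tau=\frac{e^{-y}}{y}.
$$

Hence $\mathbb Eq=1$, as claimed.

Let $D(t)=K(t)-t^2/2$. Substituting (6) in (4) gives $kD=(k-1)tD'$, so

$$
D(t)=Ct^{k/(k-1)}\tag{8}
$$

for a constant $C$. The exponent is $a+1>2$, and $K(t)=o(t^{a+1})$ at infinity by Proposition 3.1. Thus $C=0$.

*Uniqueness and part 2.* We now know that $g_\delta(Z_*\pm\varepsilon)=M_\delta(Z)\pm\varepsilon$. Comparing $Z$ with $Z_*\pm\varepsilon$ in Proposition 3.1 proves part 2. Taking $\varepsilon=0$ shows that an exact reward satisfies $L_Z=L_{Z_*}$, so it has the law of $Z_*$.

*Other orders.* If $k=1$, the Gibbs variational formula gives $K(t)=\ln\mathbb Ee^{tX}$. This equals $t^2/2$ for all $t>0$ if and only if $X$ is standard normal.

If $k\ge2$, then $a+1\le2$. By Proposition 3.1, either $K=+\infty$ or $K(t)=o(t^2)$ at infinity, so $Z$ is not exact.

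Finally, let $k<1$. If $Z$ is bounded below, then $g_\delta(Z)\ge\operatorname{ess\,inf}Z$, whereas $M_\delta(Z)\to-\infty$. Otherwise take

$$
q_n=\frac12+\frac{\mathbf 1\{Z<-n\}}{2\,\mathbb P(Z<-n)} .
$$

Since $\phi_k$ grows at most linearly on $[\frac12,\infty)$, the penalties $\mathbb E\phi_k(q_n)$ are bounded. Also $\mathbb E[q_nZ]\le(\mu-n)/2$. Hence $g_\delta(Z)=-\infty$, and again $Z$ is not exact. ■

A bounded reward cannot be exact, but it can be locally exact.

**Theorem 3.3.** *Let $\phi=\phi_k$ and let $Z$ be bounded and non-constant. If $k=2$, then $Z$ is locally exact. If $1\le k<3$ and $k\neq2$, it is not.*

*For $k<1$ or $k\ge3$, put $\lambda=1/(1-k)$. Then $Z$ is locally exact if and only if $X=\sqrt{2\lambda+2}\,U$, where $U$ has density proportional to*

$$
(1-u^2)^{\lambda-1/2},\qquad -1<u<1,\tag{9}
$$

*or, when $k=3$, $U=\pm1$ with equal probabilities. For this law, $g_\delta(Z)=M_\delta(Z)$ whenever*

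$$
\delta^2\sigma^2<\frac{2}{(1-k)(2-k)}.\tag{10}
$$

**Proof.** If $k=2$ and $t$ is small, then $c=0$ solves (2) and $K(t)=t^2/2$. If $k=1$, local exactness forces $X$ to be normal, which contradicts boundedness.

For the other orders, (4) shows that local exactness implies (6) for small $t$. Hence

$$
\mathbb E\Big[\Big(1+(k-1)tX-\tfrac12(k-1)(2-k)t^2\Big)^{1/(k-1)}\Big]=1\tag{11}
$$

for small $t>0$, and by analyticity for small complex $t$.

Suppose that $1<k<2$, and put $t=is$ with $s$ real. The base in (11) has positive real part for every $s$. The left side is therefore real-analytic in $s$ on $\mathbb R$, and so it is identically $1$. However, its ratio to $s^{2a}$ has a positive limit as $s\to\infty$. This is a contradiction.

Now let $k<1$ or $k>2$, so that $\lambda=1/(1-k)\in(-1,0)\cup(0,\infty)$. Put $U=X/\sqrt{2\lambda+2}$ and $r=\frac t\lambda\sqrt{(\lambda+1)/2}$. The integrand in (11) becomes the generating function of the Gegenbauer polynomials [17, §4.7]:

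$$
(1-2rU+r^2)^{-\lambda}=\sum_{j\ge0}C_j^{\lambda}(U)\,r^j .
$$

Thus (11) says that $\mathbb E\,C_j^\lambda(U)=0$ for all $j\ge1$. Since $C^\lambda_j$ has degree exactly $j$, these equations determine all moments, and at most one bounded law satisfies them.

- If $\lambda>-\frac12$, the law (9) satisfies them, because the polynomials are orthogonal for this weight.
- If $\lambda=-\frac12$, the two-point law does, because $\frac12(|1-r|+|1+r|)=1$ for $|r|<1$.
- If $-1<\lambda<-\frac12$, that is, $2<k<3$, the equation for $j=4$ gives $\mathbb EX^4=3(\lambda+1)/(\lambda+2)<1$. This contradicts $\mathbb EX^2=1$.

Conversely, consider the laws in the first two cases. For $|r|<1$, which is condition (10), the base is at least $(1-|r|)^2>0$ and the series converges uniformly in $U\in[-1,1]$. So (6) solves (2) on this range, and (8) follows as before. Now $k/(k-1)<2$ and $D(t)=O(t^2)$ at zero, so $C=0$. ■

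Table 1 summarizes the result for the six divergences listed in [9]. The last row is Proposition 3.5, and the last column comes from Section 4.

**Table 1.** Laws for which the two objectives agree on a range of $\delta$.

| Divergence | Law of $X$ | Range | Dimensions |
|---|---|---|---|
| Relative entropy | normal | all $\delta$ | all |
| Hellinger | $\propto(6-x^2)_+^{3/2}$ | $\delta\sigma<\sqrt{8/3}$ | $d\le6$ |
| Burg entropy | $\propto(4-x^2)_+^{1/2}$ | $\delta\sigma<1$ | $d\le4$ |
| $\chi^2$ | uniform | $\delta\sigma<1/\sqrt3$ | $d\le3$ |
| Modified $\chi^2$ | any bounded law | small $\delta$ | all |
| $J$-divergence | no bounded law | – | – |

### Generalizations

We next consider finitely supported rewards, divergences outside the power family, and rewards with other tails. The proofs are deferred to the Appendix.

*Higher order expansions*

Let $Z$ be bounded, $m_j=\mathbb EX^j$ and $b_j=(\phi^*)^{(j)}(0)$. In our notation, the expansion studied in [9, Proposition 3.3] is

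$$
K(t)=\frac{t^2}2+\frac{b_3m_3}{6}\,t^3+\frac{b_4m_4-3b_3^2}{24}\,t^4+O(t^5).\tag{12}
$$

When $b_4\neq0$, the generalized kurtosis is $m_4-\kappa_\phi$, where $\kappa_\phi=3b_3^2/b_4$. For power divergences, $\kappa_\phi=3(2-k)/(3-2k)$. If $k<\frac32$ or $k\ge3$, this is the kurtosis of the law in Theorem 3.2 or 3.3. The later terms have a similar meaning.

**Proposition 3.4.** *Let $\phi=\phi_k$ with $k\le1$ or $k>3$. Let $X_*$ be standard normal if $k=1$, and have the standardized law in Theorem 3.3 otherwise. For bounded $Z$ and $m\ge2$, the error $g_\delta(Z)-M_\delta(Z)$ is $O(\delta^m)$ if and only if $X$ and $X_*$ have the same first $m$ moments.*

*If $Z$ takes $n\ge2$ values, the error is never $O(\delta^{2n})$. It is $O(\delta^{2n-1})$ if and only if the law of $X$ is the $n$-point Gauss quadrature rule for $X_*$.*

**Proposition 3.5.** *For the $J$-divergence $\phi(z)=\frac12(z-1)\ln z$, no bounded non-constant reward has error $O(\delta^{10})$. In particular, none is locally exact.*

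Outside the power family, many laws can be locally exact for the same non-quadratic divergence. Choose $\phi$ with $\phi^*(\zeta)=\zeta+\frac12(\zeta+\zeta^2)^2$ near $0$. If $X$ is bounded with $m_3=0$ and $m_4=9$, then for small $t$ and $c$,

$$
c+\mathbb E[\phi^*(tX-c)]=\tfrac12t^2+\tfrac12(c-c^2-3t^2)^2 .
$$

The small root of $c-c^2=3t^2$ solves (2). Hence every data set with skewness $0$ and kurtosis $9$ is locally exact for this $\phi$.

*Other tails and skewed rewards*

When the degrees of freedom do not match the divergence, the error can have the same sign at all levels of ambiguity.

**Proposition 3.6.** *Let $\phi=\phi_k$ with $1<k\le\frac32$, and let $Z$ be Student $t$ with $\nu\in(2,\infty]$ degrees of freedom. If $\nu\ge2/(k-1)$, then $g_\delta(Z)\ge M_\delta(Z)$ for all $\delta>0$. If $\nu\le2/(k-1)$, the reverse inequality holds for all $\delta>0$.*

The Student variable in the proof of Theorem 3.2 is the average slope of a Brownian motion over a gamma-distributed horizon. A closed form survives when the reward also has upward jumps.

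**Proposition 3.7.** *Let $\phi=\phi_k$ with $1<k<2$. Let $\xi$ be a Lévy process with no positive jumps, $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2=a-1$, and put $\Lambda(s)=\ln\mathbb Ee^{s\xi_1}$. If $X=\xi_T/T$, where $T$ is an independent gamma variable with shape $a$ and rate $1$, then*

$$
K(t)=a^2\int_1^\infty\Lambda(tu/a)\,u^{-a-2}\,du\qquad\text{for all }t>0.\tag{13}
$$

## 4. Robust optimal solution

To identify the two optimization problems, we need equality for all decisions at once. Let $f(x,Y)=x'Y$, where $Y\in\mathbb R^d$ has mean $\bar y$ and covariance $\Sigma\succ0$. Fix one value $\delta>0$ and consider the identity

$$
g_\delta(x'Y)=x'\bar y-\frac\delta2x'\Sigma x.\tag{14}
$$

**Theorem 4.1.** *Let $\phi=\phi_k$.*

1. *Identity (14) holds for all $x\in\mathbb R^d$ if and only if $1\le k<2$ and $Y$ is multivariate Student $t$ with $2/(k-1)$ degrees of freedom (normal if $k=1$). In this case the robust and Markowitz problems have the same solutions over every feasible set.*
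2. *If $k<1$ or $k\ge3$, there is a bounded $Y$ satisfying (14) for all $x$ near $0$ if and only if $d\le2(2-k)/(1-k)$.*

**Proof.** For $s>0$ we have $g_\delta(sZ)=s\,g_{s\delta}(Z)$. So (14) holds for all $x$ if and only if every $x'Y$ with $x\neq0$ is exact. Part 1 follows from Theorem 3.2 and the Cramér–Wold theorem.

For part 2, note that $2(2-k)/(1-k)=2\lambda+2$, and put $W=\Sigma^{-1/2}(Y-\bar y)$. If (14) holds near $0$, then every projection is locally exact. By Theorem 3.3, $|u'W|^2\le2\lambda+2$ almost surely for each unit vector $u$. Using a countable dense set of $u$ gives $\|W\|^2\le2\lambda+2$. Hence $d=\mathbb E\|W\|^2\le2\lambda+2$.

Conversely, if $d<2\lambda+2$, give $W/\sqrt{2\lambda+2}$ the density proportional to $(1-\|w\|^2)^{\lambda-d/2}$ on the unit ball. If $d=2\lambda+2$, make it uniform on the unit sphere. In both cases every unit projection of $W$ has the law in Theorem 3.3. Thus (14) holds on the ellipsoid defined by (10). ■

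Above the critical dimension, every data set has an error of order at least $\delta^3$ in some direction. The next two results are proved in the Appendix.

**Proposition 4.2.** *Let $\phi$ be as in Section 2 with $b_4>0$, and let $Y$ be bounded. There is an $x$ with $x'\Sigma x=1$ such that*

$$
M_\delta(x'Y)-g_\delta(x'Y)\ge\frac{b_4}{24}\Big(\frac{3d}{d+2}-\kappa_\phi\Big)\delta^3+O(\delta^4).
$$

*The coefficient cannot be improved.*

In the Student case, the equivalence carries over to large samples without letting $\delta$ tend to zero.

**Proposition 4.3.** *Let $\phi=\phi_k$ with $1<k<2$, and fix $\delta>0$. Let $Y_1,Y_2,\dots$ be i.i.d. with the Student law in Theorem 4.1. Almost surely, the robust empirical objective converges to the right side of (14) uniformly on compact sets. Its maximizers over a non-empty compact convex set converge to the Markowitz solution.*

## 5. Worst-case mean of the reward

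The same laws remove the remainder from the mean–standard deviation expansion of the constrained model in [5,13].

**Proposition 5.1.** *If $Z$ is exact for $\phi_k$, then for every $\rho>0$,*

$$
\min\big\{\mathbb E[qZ]:\ \mathbb E[\phi_k(q)]\le\rho\big\}=\mu-\sigma\sqrt{2\rho}.
$$

*For the beta and two-point laws in Theorem 3.3, this holds when $0<\rho<1/((1-k)(2-k))$.*

**Proof.** Take $t=\sqrt{2\rho}$ and let $q$ be the worst case of the penalized problem. Then $\mathbb E[qX]=K'(t)=t$ and $\mathbb E\phi_k(q)=tK'(t)-K(t)=\rho$. Every feasible $\tilde q$ satisfies $t\,\mathbb E[\tilde qX]\le K(t)+\rho=t^2$. Hence $q$ is optimal. ■

## 6. Example

Suppose that excess returns are multivariate Student $t$ with four degrees of freedom. The matching order is $k=\frac32$, and the unconstrained robust portfolio is $\Sigma^{-1}\bar y/\delta$ for every $\delta>0$. For any non-zero portfolio, the worst-case likelihood ratio is

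$$
q=\Big(1+\frac{tX}{2}-\frac{t^2}{8}\Big)_+^2 .
$$

The case $t=2\sqrt2$ can be checked by hand. Write $X=\sqrt2\,U$, where $U$ has density $\frac34(1+u^2)^{-5/2}$. Then $q=4U_+^2$, $\mathbb EU_+^2=\frac14$ and $\mathbb EU_+^3=\frac12$. Therefore

$$
\mathbb Eq=1,\qquad\mathbb E[qX]=2\sqrt2,\qquad\mathbb E\phi_{3/2}(q)=\tfrac43\big(\mathbb Eq^{3/2}-1\big)=4,
$$

and $K(t)=8-4=t^2/2$.

This worst case is far from the nominal model. It gives zero probability to every above-average outcome and lowers the mean by $2\sqrt2$ standard deviations. The mean–variance formula still has no error.

## 7. Conclusions

For power divergences and non-constant rewards with finite variance, the robust and mean–variance objectives agree at all levels of ambiguity only for the matched Student and normal laws. For bounded rewards and small ambiguity, the corresponding laws are symmetric beta or two-point, apart from the familiar case $k=2$. These laws explain the generalized kurtosis of [9]. They also suggest a modeling rule: with Student returns having $\nu>2$ degrees of freedom, the choice $k=1+2/\nu$ makes the ambiguity parameter exactly a Markowitz risk-aversion parameter.

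We have not classified unbounded rewards that are only locally exact, or exact rewards for arbitrary $\phi$.

## Appendix A. Proofs

**Proof of Proposition 3.1.** Suppose that $L_Z$ is finite. The substitution $\eta=\mu+(a-c)/\delta$ gives

$$
\psi(tX-c)=(\delta/a)^a(\eta-Z)_+^a .
$$

Its expectation is continuous in $\eta$, with limits $0$ and $\infty$. So (2) has a solution, and $\mathbb E[q|Z|]<\infty$ because $L_Z$ is finite. Substituting (3) in (1) yields (5).

If $L_Z$ is infinite, put $Z_n=\max(Z,-n)$. The worst-case ratio for $Z_n$ is bounded, so it is admissible for $Z$, and $g_\delta(Z)\le g_\delta(Z_n)$. Fix $\eta_0$. For $\eta\le\eta_0$, the maximand in (5) for $Z_n$ is at most $\eta_0$. For $\eta\ge\eta_0$, it is at most

$$
\eta-\tfrac12(\delta/a)^a\big(L_{Z_1}(\eta)+L_{Z_n}(\eta_0)\big).
$$

This tends to $-\infty$ uniformly in $\eta$, because $L_{Z_1}$ grows superlinearly and $L_{Z_n}(\eta_0)\to\infty$. Since $\eta_0$ is arbitrary, $g_\delta(Z)=-\infty$. This proves (5), and also the comparison statement when either function is infinite.

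For finite $L_Z$, the supremum in (5) is $L_Z^*(u)/u$, where $u=(a/\delta)^a$ ranges over $(0,\infty)$. Moreover, $L_Z^*(0)=0$ and $L_Z^*(u)=\infty$ for $u<0$. The comparison statement follows because conjugation reverses the order of closed convex functions.

Formula (5) also gives $\limsup_{\delta\to\infty}K(\delta\sigma)/\delta^{a+1}\le a^{-a}L_Z(\eta)$ for every $\eta$. Letting $\eta\to-\infty$ proves that $K(t)=o(t^{a+1})$.

Finally, repeated differentiation of $L_Z$ recovers $H(\eta)=\mathbb E(\eta-Z)_+^\beta$ for some $\beta\in(0,1]$. If $\beta=1$, the right derivative of $H$ is the distribution function. If $\beta<1$, Tonelli's theorem and scaling give

$$
\int_0^\infty\frac{H(\eta)-H(\eta-h)}{h^{1+\beta}}\,dh=\mathbb P(Z<\eta)\int_0^\infty\frac{1-(1-h)_+^\beta}{h^{1+\beta}}\,dh .
$$

The last integral is finite and positive, so $L_Z$ determines the law. ■

**Proof of Proposition 3.4.** For any $\phi$ as in Section 2, compare coefficients in

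$$
\mathbb E[\psi(tX-c(t))]=1,\qquad K'(t)=\mathbb E[X\psi(tX-c(t))].\tag{15}
$$

Since $c(t)=O(t^2)$, the coefficient of $t^j/j!$ in $K$ is $b_jm_j$ plus a polynomial in lower moments. The cases $j=3,4$ give (12).

For the stated orders, $b_j=\prod_{i=1}^{j-2}(1-i(k-1))\neq0$. Vanishing of the coefficients of $t^3,\dots,t^m$ therefore determines $m_3,\dots,m_m$ uniquely. The moments of $X_*$ are the solution, by Theorem 3.3 or, if $k=1$, because its cumulants of order three and higher vanish. The first claim follows because the error is $-(K(t)-t^2/2)/\delta$.

If $X$ has $n$ atoms, let $p$ be the monic polynomial of degree $n$ that vanishes on them. Then $\mathbb E\,p(X)^2=0<\mathbb E\,p(X_*)^2$, so $2n$ moments cannot agree. The Gauss rule is the unique $n$-point law that matches $2n-1$ moments [17, §3.4]. ■

**Proof of Proposition 3.5.** Here $\psi'=2\psi^2/(1+\psi)$ and $\psi(0)=1$. Repeated differentiation shows that $2^{j-1}\psi^{(j)}(0)$, for $j=1,\dots,9$, equals

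$$
1,\ 3,\ 11,\ 45,\ 193,\ 819,\ 3203,\ 10365,\ 24649 .
$$

None of these vanishes, so an error $O(\delta^{10})$ would determine $m_3,\dots,m_{10}$. The odd moments would vanish, by uniqueness and the symmetry $(t,X)\mapsto(-t,-X)$.

Solving (15) recursively with $K'(t)=t+O(t^{10})$ gives

$$
c(t)=\tfrac34t^2-\tfrac3{88}t^4-\tfrac3{8492}t^6+0.0039354\,t^8+O(t^{10}),
$$

$$
m_4=\tfrac{27}{11},\qquad m_6=\tfrac{19035}{2123},\qquad m_8=43.625,\qquad m_{10}=235.208 .
$$

The decimals are rational numbers rounded to the digits shown. These values imply

$$
\mathbb E(3X^5-22X^3+27X)^2=9m_{10}-132m_8+646m_6-1188m_4+729<-36,
$$

which is impossible. ■

**Proof of Proposition 3.6.** Let $F(y)=y_+^{a+1}/(a+1)$. Since $a\ge2$, the function $F''$ is convex. By symmetry of $Z$, we have $L_Z(\eta)=\mathbb E\,h(\sigma^2X^2)$, where

$$
h(v)=\tfrac12\big[F(\eta-\mu+\sqrt v)+F(\eta-\mu-\sqrt v)\big].
$$

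The derivative $h'(v)=\frac14\int_{-1}^1F''(\eta-\mu+s\sqrt v)\,ds$ is non-decreasing, so $h$ is convex.

The standardized Student variable satisfies $X_\nu^2=(\nu-2)N^2/\chi^2_\nu$ in law. For $\nu<\nu'<\infty$, the variable $\chi_\nu^2$ is distributed as $\chi^2_{\nu'}$ times an independent beta variable. Hence $X_\nu^2$ is distributed as $X_{\nu'}^2$ times an independent factor, which must have mean one. For $\nu'=\infty$ this is immediate.

By Jensen's inequality, $L_Z(\eta)$ is non-increasing in $\nu$ when $\mu$ and $\sigma$ are fixed. Now compare with $\nu=2a$, using Proposition 3.1 and Theorem 3.2. ■

**Proof of Proposition 3.7.** Since $\mathbb E[1/T]=1/(a-1)$, the variable $X$ is standardized. Put $s=t/a$ and $V_\tau=(1-\Lambda(s))\tau+s\xi_\tau$. This process has no positive jumps, and $\ln\mathbb Ee^{V_1}=1$.

Its first passage time $\theta_y$ above $y>0$ therefore satisfies $\mathbb Ee^{-\theta_y}=e^{-y}$ and Kendall's identity

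$$
\tau\,\mathbb P(\theta_y\in d\tau)\,dy=y\,\mathbb P(V_\tau\in dy)\,d\tau ;
$$

see [2, Chapter VII, Theorem 1 and Corollary 3]. Together these give

$$
\int_0^\infty\frac{e^{-\tau}}\tau\,\mathbb P(V_\tau\in dy)\,d\tau=\frac{e^{-y}}y\,dy\qquad(y>0).
$$

As in (7), it follows that $\mathbb E(1-\Lambda(s)+sX)_+^a=1$. Thus $c(t)=a\Lambda(t/a)$ solves (2).

The absence of positive jumps implies $\Lambda(s)\le(a-1)s^2/2$. Hence $\mathbb E(X-(a-1)s/2)_+^a\le s^{-a}$. Integrating over $s\ge1$ shows that $\mathbb EX_+^{a+1}<\infty$.

Equation (4) now reads $(a+1)K-tK'=a^2\Lambda(t/a)$. The right side of (13) solves this equation and is $O(t^2)$. It differs from $K$ by a multiple of $t^{a+1}$, which is zero by Proposition 3.1. ■

**Proof of Proposition 4.2.** Let $W=\Sigma^{-1/2}(Y-\bar y)$. The average of $\mathbb E(u'W)^4$ over unit vectors $u$ is

$$
\frac{3\,\mathbb E\|W\|^4}{d(d+2)}\ge\frac{3d}{d+2}.
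$$

Choose $u$ attaining at least the average, with its sign chosen so that $b_3m_3\ge0$. Then apply (12) to $x=\Sigma^{-1/2}u$. If $W$ is uniform on the sphere of radius $\sqrt d$, every direction has $m_3=0$ and $m_4=3d/(d+2)$, so the coefficient is sharp. ■

**Proof of Proposition 4.3.** We use the fact that finite concave functions converging to finite limits on a dense set converge uniformly on compact sets [16, Theorem 10.8].

By the strong law of large numbers, almost surely the empirical version of $L_{x'Y}(\eta)$ converges for all rational $(x,\eta)$. For rational $x$, the maximand in (5) therefore converges locally uniformly in $\eta$. Its limit tends to $-\infty$ as $|\eta|\to\infty$, so by concavity the suprema converge.

The robust empirical objectives are finite and concave in $x$, so their convergence is uniform on compact sets. Theorem 4.1 identifies the limit. The limit is strictly concave, so the maximizers converge. ■
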